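# Minimum-bias least squares regression via stochastic gradient descent with complex step-sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the bias can be in a least squares regression with a fixed number $k$ of samples and condition number $\kappa$. Allow an estimator to have $M$ times the $O(1/k)$ expected excess risk guaranteed for averaged stochastic gradient descent (SGD). For large $\kappa$ and $M$ with $\ln M=o(k)$, the worst-case squared bias of the best such estimator decays with exponent $(1+o(1))\Phi(k/\kappa,\ln M)$, where
$$\Phi(s,m)=\inf_{0<\alpha<\pi/2}\frac{(\pi/2-\alpha)m+\pi^2s\tan\alpha}{\alpha}.$$
In particular, for a constant factor in risk, the squared bias can decay as $e^{-\rho k/\kappa}$ for every $\rho<\pi^2$ and for no $\rho>\pi^2$. The corresponding constant is $4$ for ordinary SGD, and $4$ is optimal among all estimators that do not use $\kappa$. The frontier is attained by one pass of averaged SGD whose burn-in period uses a random complex step-size. In fact, every estimator is dominated by one of this form, up to a small fraction of extra samples and a constant factor in risk. As an application, we find the optimal speed-up exponent for averaging independent copies. It is given by the semicircle law.

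## 1 Introduction

Averaging independent copies of an estimator is the simplest way to parallelize a statistical computation and to build confidence intervals. It reduces the variance and leaves the bias unchanged, so the bias decides how many copies are useful. Randomized multilevel Monte Carlo methods (Rhee and Glynn 2015) can remove the bias altogether, at the price of a random and unbounded running time.

We work in the on-line least squares model of Bach and Moulines (2013). The samples $(x_t,y_t)$, $t\ge0$, are independent copies of a square-integrable pair $(x,y)\in\mathbb R^d\times\mathbb R$, and $H:=E(xx^T)$ is positive-definite. The target is the minimizer $\theta^*=H^{-1}E(yx)$ of $L(\theta):=\frac12E((y-x^T\theta)^2)$. No linear model is assumed. Starting from a fixed $\theta_0$, SGD with step-size $\gamma$ computes
$$\theta_{t+1}=\theta_t-\gamma(x_t^T\theta_t-y_t)x_t.\tag{1.1}$$
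Under moment conditions with parameters $R$ and $\sigma$, the average of $k$ iterates has expected excess risk $O(c/k)$, where
$$c:=\sigma^2d+R^2\|\theta_0-\theta^*\|^2 .$$
This bound does not involve the smallest eigenvalue $\lambda_{\min}$ of $H$. Kahalé (2024) extends it to all step-sizes $\gamma<2/R^2$ and shows that this range cannot be enlarged. He also builds an exactly unbiased estimator that uses $O(k)$ samples on average. Its risk is $O(c/k)$, up to a factor poly-logarithmic in the condition number $\kappa=R^2/\lambda_{\min}$.

However, a data set has a fixed size, and a parallel computation waits for its slowest copy. With at most $k$ samples no estimator is unbiased (Section 2.4). This paper asks how much of the bias can then be removed, and at what cost in variance.

### 1.1 Contributions

Call an estimator *$M$-stable* if its expected excess risk is at most $Mc/(2k)$ for every $H$. Our lower bounds apply to all estimators, including nonlinear and randomized ones with unlimited computation.

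1. **The frontier.** We prove non-asymptotic lower and upper bounds on the smallest squared bias of an $M$-stable estimator (Theorems 4.1 and 4.2). Their exponents match asymptotically, including the leading constant, and equal $\Phi(k/\kappa,\ln M)$ (Corollary 4.1).

2. **SGD is universal once complex step-sizes are allowed.** The interval $(0,2/R^2)$ is the diameter of a disk of stable complex step-sizes. Given any $M$-stable estimator, we draw one step-size from this disk for the burn-in period of averaged SGD. The result uses $(1+\epsilon)k$ samples, is $O(M/\epsilon^3)$-stable, and has no larger worst-case bias at any condition number (Theorem 3.1). Each time-step takes $O(d)$ operations.

3. **The threshold $2/R^2$ is a limit on all estimators that do not use $\kappa$.** Among $O(1)$-stable estimators, none has a better bias exponent than SGD with $\gamma\uparrow2/R^2$ at all condition numbers simultaneously (Theorem 4.3).

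4. **Averaging.** With $N$ copies and $k\sim u^2\kappa\ln N/\pi^2$ samples per copy, the best speed-up is $N^{S(u)+o(1)}$, where $S(u)$ is the mass of $[-u,u]$ under the semicircle law on $[-1,1]$ (Theorem 5.1). Thus $\kappa\ln N/\pi^2$ is the sharp threshold for a nearly linear speed-up.

The following table gives the supremum of the rates $\rho$ for which the worst-case squared bias can decay as $e^{-\rho k/\kappa}$, when $\kappa$ is large.

| Estimators | Rate |
|---|---|
| Ordinary least squares | at most $2$ |
| Tail-averaged SGD with $0<\gamma<2/R^2$ | $4$ |
| All $O(1)$-stable estimators that do not use $\kappa$ | $4$ |
| All $O(1)$-stable estimators | $\pi^2$ |

### 1.2 Other related work

Jain et al. (2018a) analyse tail-averaging and model averaging for least squares SGD. Jain et al. (2018b) use discrete designs, like those of Section 2.4, to show that the risk cannot always be accelerated. Zhang, Duchi and Wainwright (2013) reduce the bias of averaged estimators by subsampling, and Dieuleveut, Durmus and Bach (2020) do so by extrapolating over real step-sizes. Dereziński, Warmuth and Hsu (2022) obtain unbiased estimators from non-i.i.d. samples. Doss and Sethuraman (1989) show that the variance must diverge as the bias vanishes when no unbiased estimator exists, and Derumigny and Schmidt-Hieber (2023) quantify bias-variance trade-offs in other models. Lu (2026) studies minimax rates for one linear functional when $d>k$. We are not aware of an earlier determination of the frontier studied here.

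We reduce the regression problem to an extremal problem for polynomials. It is a close relative of problems in species estimation, which go back to Good and Toulmin (1956). The closest result is that of Wu and Yang (2019) on support size, whose exponent has the order $s+\sqrt{sm}$ of $\Phi$, with different constants in the upper and lower bounds. Polyanskiy, Suresh and Wu (2017) use complex analysis on extremal problems of this kind.

Our upper bound borrows two classical devices. One is the discretization of a logarithmic potential, from Beurling–Malliavin theory (Koosis 1992; see also Glass 2010). The other is the change of variable behind the Dolph–Chebyshev and Kaiser windows. Complex parameters appear in the momentum method of Lorraine et al. (2022) for games, and Dereziński and Dong (2026) use complex analysis to study SGD with real step-sizes.

Section 2 gives definitions and the example behind our lower bounds. Section 3 constructs the estimators. Section 4 determines the frontier, Section 5 treats averaging, and Section 6 concludes. Longer proofs are deferred to the appendix.

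## 2 Notation and Background

We write $\|v\|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$, $\preccurlyeq$ for the positive semi-definite order, and $\|v\|_H^2:=v^THv$ for real $v$. The letter $C$ denotes a positive absolute constant, and $C_\epsilon$ a constant bounded by a fixed polynomial in $1/\epsilon$. Both may change from line to line. The Bernstein basis is $p_{k,j}(\lambda):=\binom kj\lambda^j(1-\lambda)^{k-j}$, $0\le j\le k$. We assume $k\ge2$ throughout.

### 2.1 Bias and Variance

Twice the expected excess risk of an estimator $\psi$ equals $E\|\psi-\theta^*\|_H^2$. The average $\bar\psi_N$ of $N$ independent copies of $\psi$ satisfies
$$E\|\bar\psi_N-\theta^*\|_H^2=\|E\psi-\theta^*\|_H^2+\frac1N\,E\|\psi-E\psi\|_H^2.\tag{2.1}$$
As in Kahalé (2024), the *squared bias* is the first term on the right. It differs from the noiseless part of the risk, which is often called bias in the SGD literature.

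### 2.2 Main Assumption

The number $R>0$ and the initial point $\theta_0$ are known.

**Assumption 1.** We have $E(\|x\|^2xx^T)\preccurlyeq R^2H$, and $E((y-x^T\theta^*)^2xx^T)\preccurlyeq\sigma^2H$ for some $\sigma\ge0$.

We take the smallest such $\sigma$. A *problem* is a distribution of $(x,y)$, in any dimension, that satisfies Assumption 1 with $H$ positive-definite. The eigenvalues of $H$ are then at most $R^2$ (Kahalé 2024, Section 2.2). For $\kappa>1$, a problem is *$\kappa$-conditioned* if $\lambda_{\min}\ge R^2/\kappa$.

**Definition 2.1.** A *$k$-estimator* $\psi$ is a measurable function of $k$ samples and of an independent random seed. It is *$M$-stable* if $E\|\psi-\theta^*\|_H^2\le Mc/k$ for every problem. Its *bias factor at $\kappa$* is the smallest $B\in[0,\infty]$ such that
$$\|E\psi-\theta^*\|_H^2\le B\,\|\theta_0-\theta^*\|_H^2$$
for every $\kappa$-conditioned problem. Let $\mathcal B(k,\kappa,M)$ be the infimum of the bias factors at $\kappa$ of all $M$-stable $k$-estimators.

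Stability is required for every $H$, as in the bound of Bach and Moulines (2013). An estimator may therefore use a guess of $\kappa$, but its risk guarantee must survive a wrong guess. Our lower bounds use only problems with $\sigma=0$, so they would not change if the bias were allowed an extra term proportional to $\sigma$.

Replacing $(x,y,\theta)$ by $(x/R,\ y-x^T\theta_0,\ R(\theta-\theta_0))$ preserves $c$ and all excess risks. **In Section 2.4 and in all proofs we take $R=1$ and $\theta_0=0$.**

### 2.3 Time-average estimators

Let $0<\gamma<2/R^2$ and $0\le k_0<k$, and set $\bar\theta:=(k-k_0)^{-1}\sum_{t=k_0}^{k-1}\theta_t$. Lemma 2.1 of Kahalé (2024) states that, under Assumption 1 and for any $k\ge1$,
$$E\|\bar\theta-\theta^*\|_H^2\le\frac{8\sigma^2d+17\|\theta_0-\theta^*\|^2/\gamma}{(2-\gamma R^2)(k-k_0)}.\tag{2.2}$$
Taking expectations in (1.1) gives, for every real or complex $\gamma$,
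$$E\theta_t-\theta^*=(I-\gamma H)^t(\theta_0-\theta^*).\tag{2.3}$$

### 2.4 Example

For $\lambda\in(0,1]$, the two *Bernoulli problems* have $d=1$, $\Pr(x=1)=\lambda=1-\Pr(x=0)$ and $y=x\theta^*$, with $\theta^*=\pm1$. Thus $H=\lambda$, $\sigma=0$ and $c=1$.

**Lemma 2.1.** *Let $\psi$ be a $k$-estimator that is square-integrable on the two Bernoulli problems for some $\lambda\in(0,1)$. There is a real polynomial $F=\sum_{j=0}^kf_jp_{k,j}$ with $F(0)=f_0=1$ such that, for all $\lambda\in(0,1]$,*
$$|F(\lambda)|\le\max_{\theta^*=\pm1}|E\psi-\theta^*|,\qquad \sum_jf_j^2p_{k,j}(\lambda)\le\max_{\theta^*=\pm1}E(\psi-\theta^*)^2.\tag{2.4}$$
*In particular, the bias factor of $\psi$ at $\kappa$ is at least $\max_{[1/\kappa,1]}F^2$. If $\psi$ is $M$-stable, then*
$$\sum_jf_j^2p_{k,j}(\lambda)\le\min\Big(\frac M{k\lambda},\,4M\Big),\qquad0\le\lambda\le1.\tag{2.5}$$

*Proof.* Let $J$ be the number of samples with $x_t=1$. Given $J=j$, the law of the data does not depend on $\lambda$. Let $f_j$ be the average over $\theta^*=\pm1$ of $E(1-\theta^*\psi\mid J=j)$. When $J=0$ the data do not depend on $\theta^*$, so $f_0=1$. Since $1-\theta^*\psi=\theta^*(\theta^*-\psi)$, the tower law and Jensen's inequality give (2.4).

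Stability gives the bound $M/(k\lambda)$, which is at most $M$ if $\lambda\ge1/k$. If $\lambda\le1/k$, then $p_{k,j}(\lambda)\le\binom kjk^{-j}\le4p_{k,j}(1/k)$, which gives the bound $4M$. ∎

We call $F$ the *bias polynomial* of $\psi$. As $F(0)=1$, it cannot vanish on $[1/\kappa,1]$, so $\psi$ is biased. Ordinary least squares has $F(\lambda)=(1-\lambda)^k$, and the SGD iterate $\theta_t$ has $F(\lambda)=(1-\gamma\lambda)^t$. This gives the upper limits $2$ and $4$ in the first two rows of the table.

## 3 Time-average estimators with a complex burn-in

This section shows that any bias polynomial can be realized on all problems, in all dimensions, by one run of SGD.

### 3.1 Complex step-sizes

**Lemma 3.1.** *Run (1.1) in $\mathbb C^d$ with $\gamma=(1-w)/R^2$, where $w\in\mathbb C$ and $|w|<1$. For every problem and every $t\ge0$,*
$$R^2E\|\theta_t-\theta_0\|^2\le\frac{8c}{1-|w|^2}.$$

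### 3.2 Estimator construction

Let $F=\sum_{j=0}^kf_jp_{k,j}$ be a real polynomial with $f_0=1$. Fix an integer $h\in[1,k]$ and set
$$n:=k+h,\qquad r_j:=\binom kj\Big/\binom nj\le\Big(\frac kn\Big)^j,\qquad\Gamma_h(F):=\sum_{j=0}^kr_jf_j^2 .$$
The estimator $\hat\theta_{F,h}$ is built as follows.

1. Draw $w$ uniformly on the circle $|w|^2=k/n$, and set $W:=\sum_{j=0}^kr_jf_jw^{-j}$.
2. Run $n$ steps of (1.1) with $\gamma=(1-w)/R^2$, and set $\theta':=\theta_0+\operatorname{Re}\big(W(\theta_n-\theta_0)\big)$.
3. Restart (1.1) from $\theta'$ with step-size $1/R^2$ and fresh samples. Output the average of the first $h$ iterates, counting $\theta'$.

The coefficients $f_j$ do not depend on the data. Given them, the algorithm takes $O(kd)$ operations and stores $O(1)$ vectors.

**Proposition 3.1.** *For every problem,*
$$E\theta'-\theta^*=(I-H/R^2)^hF(H/R^2)(\theta_0-\theta^*),\qquad R^2E\|\theta'-\theta_0\|^2\le\frac{16k}h\,\Gamma_h(F)\,c.\tag{3.1}$$
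*The $(k+2h)$-estimator $\hat\theta_{F,h}$ is $C(k/h)^2\Gamma_h(F)$-stable. On $\kappa$-conditioned problems,*
$$\|E\hat\theta_{F,h}-\theta^*\|_H^2\le\Big(\max_{[1/\kappa,1]}F^2\Big)\min\Big(\|\theta_0-\theta^*\|_H^2,\ \frac ch\Big).\tag{3.2}$$

### 3.3 Comparison with an arbitrary estimator

**Theorem 3.1.** *Let $\psi$ be an $M$-stable $k$-estimator with bias polynomial $F$, and let $1\le h\le k$. Then $\hat\theta_{F,h}$ is $C(k/h)^3M$-stable and, for every $\kappa>1$, its bias factor at $\kappa$ is at most that of $\psi$.*

*Proof.* The claim on the bias follows from (3.2) and Lemma 2.1. For stability, multiply the bound $\sum_jf_j^2p_{k,j}(\lambda)\le M/(k\lambda)$ by $\lambda(1-\lambda)^h$ and integrate over $[0,1]$. Evaluating the beta integrals gives
$$\sum_{j=0}^k\frac{(j+1)r_jf_j^2}{(n+1)(n+2)}\le\frac M{k(h+1)}.$$
Hence $\Gamma_h(F)\le CMk/h$, and Proposition 3.1 applies. ∎

The proof uses $\psi$ only on the Bernoulli problems. Thus dimension, noise and misspecification do not make bias reduction harder than it is in that example.

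## 4 The bias-variance frontier

For $s>0$ and $m\ge0$, let
$$\Phi(s,m):=\inf_{0<\alpha<\pi/2}\frac{(\pi/2-\alpha)m+\pi^2s\tan\alpha}{\alpha}.\tag{4.1}$$
This function is non-decreasing in each argument and homogeneous of degree one. As $\tan\alpha/\alpha$ decreases to $1$ when $\alpha\downarrow0$, we have $\Phi(s,m)\sim\pi^2s$ when $m/s\to0$. Moreover,
$$4\sqrt{sm}-4s\le\Phi(s,m)\le4\sqrt{sm}+29s.\tag{4.2}$$
To see this, put $\varphi=\pi/2-\alpha$ and use $1/\varphi-2/\pi\le\cot\varphi\le1/\varphi$. The lower bound then follows from $\alpha\le\pi/2$ and $\varphi m+\pi^2s/\varphi\ge2\pi\sqrt{sm}$. For the upper bound, take $\varphi=\pi\sqrt{s/m}$ if $m\ge16s$, and $\varphi=\pi/4$ otherwise.

### 4.1 Lower bound

**Lemma 4.1.** *Let $s,\delta,K,\beta>0$, $\alpha\in(0,\pi/2)$ and $\tau=\tan\alpha$. Let $G$ be an entire function that is bounded on every half-plane $\{\operatorname{Re}z\ge t\}$, with $G(0)=1$ and $|G|\le\delta$ on $[s,\infty)$. Assume that $|G(z)|\le Ke^{\beta(|z|-\operatorname{Re}z)}$ on*
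$$\Omega:=\{z:\ |z|\ge\pi^2s\tau^2/4,\ \ |z|-\operatorname{Re}z\le\pi^2s(1+\tau^2)/2\}.$$
*Then $-\alpha\ln\delta^2\le(\pi/2-\alpha)\ln K^2+\pi^2\beta s\tau$.*

*Proof.* For $\operatorname{Im}\xi>0$, set
$$\Lambda(\xi):=\operatorname{Log}\frac{\xi+1}{\xi-1},\qquad z(\xi):=\frac s4(\xi^2+\tau^2)\Lambda(\xi)^2 .$$
Then $-\pi<\operatorname{Im}\Lambda<0$ and $z(i\tau)=0$. The function $z$ extends continuously to $\mathbb R\setminus\{\pm1\}$ and tends to $s$ at infinity. Near $\pm1$ we have $z=\frac s4(1+\tau^2)\Lambda^2+o(1)$, and $\operatorname{Re}\Lambda^2\ge-\pi^2$. Hence $\operatorname{Re}z$ is bounded below, and the subharmonic function $\ln|G(z(\xi))|$ is bounded above.

For real $\xi$ with $|\xi|>1$, the number $\Lambda(\xi)$ is real and $|\Lambda(\xi)|\ge2/|\xi|$. Thus $z(\xi)\in[s,\infty)$. For real $\xi$ with $|\xi|<1$, we have $\operatorname{Im}\Lambda=-\pi$. Thus $z(\xi)\in\Omega$ and
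$$|z|-\operatorname{Re}z=\frac{\pi^2s}2(\xi^2+\tau^2).$$

We apply the Poisson inequality at $i\tau$. The exceptional points $\pm1$ and $\infty$ are harmless for a function bounded above, by the extended maximum principle (Ransford 1995). The Poisson kernel is $\tau/(\pi(\xi^2+\tau^2))$, and it gives mass $2\alpha/\pi$ to $\{|\xi|>1\}$. Therefore
$$0=\ln|G(0)|\le\frac{2\alpha}\pi\ln\delta+\Big(1-\frac{2\alpha}\pi\Big)\ln K+\pi\beta s\tau .$$
Multiplying by $\pi$ concludes the proof. ∎

**Theorem 4.1.** *For $\kappa>1$ and $M\ge1$,*
$$\mathcal B(k,\kappa,M)\ge\exp\big(-\Phi(s',\ln(4M))\big),\qquad\text{where }s':=-k\ln(1-1/\kappa).$$

*Proof.* Let $F$ be the bias polynomial of an $M$-stable $k$-estimator, and set
$$G(z):=F(1-e^{-z/k})=e^{-z}\sum_jf_j\binom kj(e^{z/k}-1)^j.$$
Since $|e^{z/k}-1|\le e^{|z|/k}-1$, the Cauchy–Schwarz inequality gives
$$|G(z)|\le e^{|z|-\operatorname{Re}z}\Big(\sum_jf_j^2\,p_{k,j}(1-e^{-|z|/k})\Big)^{1/2}.\tag{4.3}$$
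By (2.5), the last factor is at most $2\sqrt M$. The function $G$ is a polynomial in $e^{-z/k}$, so it is bounded on right half-planes. On $[s',\infty)$ it is bounded by $\delta:=\max_{[1/\kappa,1]}|F|$. Apply Lemma 4.1 with $\beta=1$ and $K=2\sqrt M$, optimize over $\alpha$, and use Lemma 2.1. ∎

### 4.2 Upper bound

**Theorem 4.2.** *Let $0<\epsilon\le1/8$, $\kappa\ge20/\epsilon$ and $M\ge1$, with $2+\ln M\le\epsilon^2k/2$. Set $h=\lceil\epsilon k\rceil$. There is a real polynomial $F$ of degree at most $k$ with $F(0)=1$ and*
$$\Gamma_h(F)\le C_\epsilon M,\qquad\max_{[1/\kappa,1]}F^2\le C_\epsilon\exp\big(-(1-7\epsilon)\Phi(k/\kappa,\ln M)\big).\tag{4.4}$$
*Consequently, by Proposition 3.1,*
$$\mathcal B(k+2h,\kappa,C_\epsilon M)\le C_\epsilon\exp\big(-(1-7\epsilon)\Phi(k/\kappa,\ln M)\big).$$

The polynomial is explicit. For $k\ge\kappa$, it is a convex combination of the Chebyshev polynomials $T_\ell(1-2\lambda)$. Using $T_\ell$ costs a factor of about $e^{\ell^2/(2k)}$ in standard deviation, so the weights must decay like a Gaussian up to a cut-off. They must also form an almost band-limited sequence, so that $F$ nearly vanishes on $[1/\kappa,1]$. Appendix C constructs weights with both properties.

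**Corollary 4.1.** *Assume that $\kappa\to\infty$, $M\to\infty$, $\ln M=o(k)$ and $\Phi(k/\kappa,\ln M)\to\infty$. Then*
$$-\ln\mathcal B(k,\kappa,M)=(1+o(1))\,\Phi(k/\kappa,\ln M).$$
*The same holds if Definition 2.1 is restricted to problems of one given dimension $d\le\kappa/2$.*

The two ends of the frontier have simple descriptions.

- When $\ln M=o(k/\kappa)$, the exponent is $(\pi^2+o(1))k/\kappa$. Theorem 4.2 with $M=1$ shows that every rate below $\pi^2$ costs only a constant factor in risk.
- When $k/\kappa=o(\ln M)$, the exponent is $(4+o(1))\sqrt{k\ln M/\kappa}$, by (4.2). This is the exponent that the accelerated Chebyshev method reaches with $\sqrt{k\ln M}$ *exact* gradients.

### 4.3 Correcting the time-average estimator

Kahalé (2024) removes the bias of the time-average estimator by adding a correction with a random cost. The following analogue has a fixed cost and reuses the same samples.

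Let $F$ and $h$ be given by Theorem 4.2 with $M=1$. Let $n=k+h$, and compute $\theta'$ from the first $n$ samples as in Section 3.2. Let $(\theta_t)$ now denote the iterates with step-size $1/R^2$, let $P_t:=I-x_tx_t^T/R^2$, and set
$$\bar\theta:=\frac1n\sum_{t=h}^{n+h-1}\theta_t,\qquad\tilde\theta:=\frac1n\sum_{t=0}^{n-1}\theta_t,\qquad Z:=P_{n+h-1}\cdots P_n(\theta'-\tilde\theta).$$

**Proposition 4.1.** *On $\kappa$-conditioned problems, $E\|Z\|_H^2\le C_\epsilon c\,e^{-\epsilon k/\kappa}$ and*
$$\|E(\bar\theta+Z)-\theta^*\|_H^2\le C_\epsilon e^{-(1-7\epsilon)\pi^2k/\kappa}\|\theta_0-\theta^*\|_H^2 .$$

*Proof.* By (2.3), $E\bar\theta-\theta^*=(I-H)^h(E\tilde\theta-\theta^*)$. By independence, $EZ=(I-H)^h(E\theta'-E\tilde\theta)$. The sum is $(I-H)^h(E\theta'-\theta^*)$, so the second claim follows from (3.1) and (4.4). Next, $E(P_t^2)\preccurlyeq I-H\preccurlyeq(1-1/\kappa)I$, and $E\|\theta'-\tilde\theta\|^2\le C_\epsilon c$ by (3.1) and Lemma 3.1 with $w=0$. As $H\preccurlyeq I$, the first claim follows. ∎

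When $k/(\kappa\ln k)\to\infty$, the correction has second moment $o(c/k)$. The nearly optimal bias rate is then obtained by a perturbation of averaged SGD that is negligible on the scale of (2.2).

### 4.4 Unknown condition number

The estimators of Theorem 4.2 use $\kappa$, and this cannot be avoided. Call a rate $\rho>0$ *adaptive* if there are constants $M,A,\kappa_0$ and $M$-stable $k$-estimators $\psi_k$, $k\ge2$, such that $\psi_k$ has bias factor at most $Ae^{-\rho k/\kappa}$ at every $\kappa\ge\kappa_0$.

**Theorem 4.3.** *Every rate $\rho<4$ is adaptive, and is attained by tail-averaged SGD. No rate $\rho>4$ is adaptive.*

*Proof.* Take $\gamma=2-\epsilon$ and $k_0=\lfloor(1-\epsilon)k\rfloor$, with $0<\epsilon<1$. By (2.2), $\bar\theta$ is $C_\epsilon$-stable. By (2.3), its bias factor at $\kappa\ge2/\epsilon$ is at most $(1-\gamma/\kappa)^{2k_0}\le e^4e^{-2(2-\epsilon)(1-\epsilon)k/\kappa}$. This proves the first claim.

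Now let $\rho$ be adaptive. Let $F_k$ be the bias polynomial of $\psi_k$, and set $G_k(z):=F_k(1-e^{-z/k})$. By (4.3), $|G_k(z)|\le2\sqrt Me^{|z|-\operatorname{Re}z}$. By Montel's theorem, a subsequence converges to an entire function $G$ that satisfies the same bound, with $G(0)=1$. For $t>0$, applying Lemma 2.1 with $1/\kappa=1-e^{-t/k}$ and letting $k\to\infty$ gives $G(t)^2\le Ae^{-\rho t}$.

Hence $G(z)G(-z)$ is of exponential type, and is $O(e^{-(\rho/2-2)|z|})$ on the real line. If $\rho>4$, its Fourier transform is analytic in a strip and, by the Paley–Wiener theorem, compactly supported. It is therefore zero, which contradicts $G(0)=1$. ∎

## 5 Averaging independent copies

Say that a $k$-estimator has *speed-up $Q$ with $N$ copies* if it is $(N/Q)$-stable and its squared bias is at most $c/(kQ)$ on every $\kappa$-conditioned problem. By (2.1), we then have
$$E\|\bar\psi_N-\theta^*\|_H^2\le\frac{2c}{kQ}\quad\text{on every $\kappa$-conditioned problem.}\tag{5.1}$$
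Up to a constant, this is the bound (2.2) for one run with $kQ$ samples. Let $Q^*$ be the supremum of the speed-ups of all $k$-estimators. For $u>0$, set
$$S(u):=\frac2\pi\inf_{0<\alpha<\pi/2}\Big(\frac\pi2-\alpha+u^2\tan\alpha\Big)=\begin{cases}\frac2\pi\big(\arcsin u+u\sqrt{1-u^2}\big)&\text{if }u<1,\\ 1&\text{if }u\ge1.\end{cases}\tag{5.2}$$
For $u<1$, the infimum is attained at $\alpha=\arccos u$.

**Theorem 5.1.** *Let $\kappa,N\to\infty$ with $\pi^2k/(\kappa\ln N)\to u^2$, where $0<u<\infty$. Then $Q^*=N^{S(u)+o(1)}$. If $u\le\pi/\sqrt{\pi^2+4}\approx0.84$, then (5.1) alone implies $Q\le N^{S(u)+o(1)}$, without any stability assumption.*

*Proof.* Write $S=S(u)$. By (5.2), $(\pi/2-\alpha)(1-S)+u^2\tan\alpha\ge\alpha S$ for every $\alpha$. Thus $\Phi(u^2/\pi^2,1-S)\ge S$. Apply Theorem 4.2 with $\lfloor(1-3\epsilon)k\rfloor$ in place of $k$ and with $M=N^{1-S}$. Its conditions eventually hold because $\ln N=o(k)$. By Proposition 3.1, we obtain a $C_\epsilon N^{1-S}$-stable $k$-estimator with squared bias at most $C_\epsilon N^{-(1-10\epsilon)S+o(1)}c/k$. As $\epsilon$ is arbitrary, $Q^*\ge N^{S-o(1)}$.

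Conversely, let $\psi$ have speed-up $Q$, and define $F$, $G$ and $s'$ as in Theorem 4.1. Eventually $k\ge2\kappa$, so (2.4) gives $F^2\le1/Q$ on $[1/\kappa,1]$. By (2.5) and (4.3), Lemma 4.1 applies with $\delta^2=1/Q$, $K^2=4N/Q$ and $\beta=1$. It gives
$$\frac\pi2\ln Q\le\Big(\frac\pi2-\alpha\Big)\ln(4N)+\pi^2s'\tan\alpha .\tag{5.3}$$
Since $\pi^2s'\sim u^2\ln N$, it follows that $Q\le N^{S+o(1)}$.

Finally, assume only (5.1), with $u\le\pi/\sqrt{\pi^2+4}$. By (2.1) and (2.4), we have $F(\lambda)^2\le1/Q$ and $\sum_jf_j^2p_{k,j}(\lambda)\le N/Q$ for $\lambda\in[1/\kappa,1]$. Hence (4.3) gives the required growth bound on $\{|z|\ge s'\}$. For $\alpha=\arccos u$ we have $\tan\alpha\ge2/\pi$, so this set contains $\Omega$. Thus (5.3) holds for this $\alpha$. ∎

For comparison, the example of Section 2.4 limits the speed-up of tail-averaged SGD with $\gamma<2/R^2$ to $N^{4u^2/\pi^2+o(1)}$. At $u=1/2$ this exponent is about $0.10$, whereas $S(1/2)\approx0.61$. At $u=1$ it is about $0.41$, whereas $S(1)=1$.

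## 6 Conclusion

Under the assumptions of Bach and Moulines (2013), the trade-off between bias and variance with a fixed sample is governed by a one-dimensional extremal problem, whose exponent is $\Phi$. Averaged SGD attains it once its burn-in period uses a random complex step-size.

Some limitations remain. The closed form is established for $\kappa\to\infty$ and $\ln M=o(k)$, although Theorem 3.1 holds for all parameters. The constants $C_\epsilon$ in our proofs are large, and we have not tested the estimators numerically. Theorem 5.1 concerns plain averages and, for $u$ between about $0.84$ and $1$, its converse uses stability. The exponent without stability in that range, and the frontier for non-quadratic losses, remain open.

## Appendix A Proof of Lemma 3.1

We adapt the argument given for real step-sizes by Kahalé (2024). A star on a matrix or on $v_t$ denotes the conjugate transpose. The matrix $P_t:=I-\gamma x_tx_t^T$ is normal. As $2\operatorname{Re}\gamma-|\gamma|^2=1-|w|^2$, Assumption 1 gives
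$$E(P_t^*P_t)=E(P_tP_t^*)\preccurlyeq I-(1-|w|^2)H.\tag{A.1}$$
Write $\theta_t-\theta^*=u_t+v_t$, where $u_0=\theta_0-\theta^*$, $v_0=0$ and
$$u_{t+1}=P_tu_t,\qquad v_{t+1}=P_tv_t+\gamma(y_t-x_t^T\theta^*)x_t.$$
The pair $(u_t,v_t)$ is independent of $(x_t,y_t)$. By (A.1), $E\|u_t\|^2\le\|u_0\|^2$.

Since $E((y-x^T\theta^*)x)=0$, we have $Ev_t=0$, so the cross terms in $E(v_{t+1}v_{t+1}^*)$ vanish. Let $\zeta:=4\sigma^2/(1-|w|^2)$. If $E(v_tv_t^*)\preccurlyeq\zeta I$, then (A.1) and $|\gamma|\le2$ give
$$E(v_{t+1}v_{t+1}^*)\preccurlyeq\zeta\big(I-(1-|w|^2)H\big)+4\sigma^2H=\zeta I.$$
By induction, $E\|v_t\|^2\le\zeta d$. As $\theta_t-\theta_0=u_t+v_t-u_0$, Minkowski's inequality yields
$$E\|\theta_t-\theta_0\|^2\le\big(2\|u_0\|+\sqrt{\zeta d}\big)^2\le\frac{8c}{1-|w|^2}.\qquad∎$$

## Appendix B Proof of Proposition 3.1

For an integer $j$, $E(w^j)$ equals $1$ if $j=0$ and $0$ otherwise. Hence $EW=1$ and
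$$E\big(W(1-\lambda+\lambda w)^n\big)=\sum_{j=0}^kr_jf_j\binom nj\lambda^j(1-\lambda)^{n-j}=(1-\lambda)^hF(\lambda).$$
Since $1-\gamma\lambda=1-\lambda+\lambda w$, conditioning on $w$ and using (2.3) gives the first part of (3.1). Moreover,
$$E|W|^2=\sum_jr_j^2f_j^2(n/k)^j\le\Gamma_h(F),\qquad1-|w|^2=\frac hn\ge\frac h{2k}.$$
Conditioning on $w$ and using Lemma 3.1 gives the second part of (3.1).

Now apply (2.2) to step 3, conditionally on $\theta'$. As $\Gamma_h(F)\ge1$,
$$E\|\hat\theta_{F,h}-\theta^*\|_H^2\le\frac{8\sigma^2d+17E\|\theta'-\theta^*\|^2}h\le\frac{Ck\,\Gamma_h(F)\,c}{h^2}.$$
This proves stability, because $k+2h\le3k$. Finally, by (2.3) and (3.1),
$$E\hat\theta_{F,h}-\theta^*=\Big(\frac1h\sum_{t=0}^{h-1}(I-H)^t\Big)(I-H)^hF(H)(\theta_0-\theta^*).$$
Expanding in an eigenbasis of $H$ and using $\lambda(1-\lambda)^{2h}\le\min(\lambda,1/h)$ on $[0,1]$ gives (3.2). ∎

## Appendix C Proof of Theorem 4.2

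### C.1 Bernstein coefficients of low-degree polynomials

**Lemma C.1.** *Let $P=\sum_{j=0}^kf_jp_{k,j}$ have degree at most $\ell\le k$, with $|P|\le1$ on $[0,1]$. Then*
$$|f_j|\le e\sqrt{j+1}\,\exp\Big(\frac{\ell^2}{2k}\Big(1+\frac{\ell^2}{k^2}\Big)\Big).$$

*Proof.* Write $\lambda\in\mathbb C$ as $\sin^2(\varphi/2)$, and let $\eta=|\operatorname{Im}\varphi|$. Then $|\lambda|+|1-\lambda|=\cosh\eta$. As a function of $\varphi$, $P$ is a trigonometric polynomial of degree at most $\ell$ that is bounded by $1$ on $\mathbb R$. By the maximum principle, $|P(\lambda)|\le e^{\ell\eta}$. For $0\le u\le1$,
$$\sup_{\eta\ge0}(u\eta-\ln\cosh\eta)=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}\le\frac{u^2}2(1+u^2).$$
Taking $u=\ell/k$ gives $|P(\lambda)|\le K(|\lambda|+|1-\lambda|)^k$, where $K$ is the exponential factor in the statement. Hence, for $z\in\mathbb C\setminus\{-1\}$,
$$\Big|\sum_jf_j\binom kjz^j\Big|=\Big|(1+z)^kP\Big(\frac z{1+z}\Big)\Big|\le K(1+|z|)^k.$$
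Cauchy's estimate on the circle $|z|=\lambda/(1-\lambda)$ gives $|f_j|p_{k,j}(\lambda)\le K$ for $\lambda\in(0,1)$, and hence for $\lambda\in[0,1]$.

The sequence $a_i:=e^{-i}i^i/i!$ is decreasing, and $a_i\ge1/(e\sqrt{i+1})$ by Stirling's bound. Since $p_{k,j}(j/k)=a_ja_{k-j}/a_k\ge a_j$, the lemma follows. ∎

### C.2 An entire function with a truncated Gaussian envelope

For $a>0$ and $y>0$, set
$$V(y):=\frac1\pi\Big(ay+(a^2+y^2)\arctan\frac ay\Big)-\frac{a^2}2,$$
with $V(0):=V(0+)=0$. Then
$$V'(y)=\frac{2y}\pi\arctan\frac ay\in\big[0,\min(y,2a/\pi)\big].\tag{C.1}$$

**Lemma C.2.** *For every $a>0$ there is an even entire function $U$ with $|U(v)|\le e^{2a|v|/\pi}$ on $\mathbb C$ such that, for $v\in\mathbb R$ and $y\ge0$,*
$$0\le U(v)\le C(1+v^2)^8e^{-\min(v^2,a^2)/2},\qquad\frac{e^{V(y)}}{C(1+y^2)^2}\le U(iy)\le e^{V(y)}.$$
*The constant $C$ does not depend on $a$.*

*Proof.* Let $q(t):=\pi^{-2}\,t\ln|(t+a)/(t-a)|$ for $t>0$. This function is positive and tends to $2a/\pi^2$ at infinity. The mean of $\ln^2|(t+1)/(t-1)|$ over $[0,Y]$ is bounded uniformly in $Y$. Hence, by scaling,
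$$\int_0^Yq(t)^2\,dt\le CY^3\qquad\text{for all }Y>0.\tag{C.2}$$

*The potential of $q$.* Let $\Lambda(v):=\operatorname{Log}((v+a)/(v-a))$ on the upper half-plane, so that $\Lambda(iy)=-2i\arctan(a/y)$. The residue theorem gives $\int_{\mathbb R}t\Lambda(t)(t^2+y^2)^{-1}dt=\pi i\Lambda(iy)$. Taking real parts shows that $\int_0^\infty2y(t^2+y^2)^{-1}q(t)\,dt=V'(y)$. Integrating in $y$,
$$\int_0^\infty\ln(1+y^2/t^2)\,q(t)\,dt=V(y).\tag{C.3}$$
By analytic continuation from the imaginary axis, for $\operatorname{Im}v>0$,
$$\int_0^\infty\operatorname{Log}(1-v^2/t^2)\,q(t)\,dt=\frac i\pi\Big(\frac{a^2-v^2}2\Lambda(v)-av\Big)-\frac{a^2}2 .$$
On the real line, $\operatorname{Im}\Lambda$ equals $-\pi$ on $(-a,a)$ and $0$ outside $[-a,a]$. Take real parts and let $\operatorname{Im}v\downarrow0$. By monotone convergence,
$$\int_0^\infty\ln|1-v^2/t^2|\,q(t)\,dt=-\tfrac12\min(v^2,a^2),\qquad v\in\mathbb R.\tag{C.4}$$

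*Definition of $U$.* For $j\ge0$, define $t_j$ by $\int_0^{t_j}q=2j$, and set
$$U(v):=\prod_{j\ge1}(1-v^2/t_j^2)^2 .$$
The product converges because $t_j\sim\pi^2j/a$.

*The imaginary axis.* The function $t\mapsto\ln(1+y^2/t^2)$ is decreasing. Comparing the sum with the integral (C.3) gives
$$V(y)-\int_0^{t_1}\ln(1+y^2/t^2)\,q(t)\,dt\le\ln U(iy)\le V(y).$$
The integral on the left is at most $2\ln(1+y^2)+\int_0^1\ln(t^{-2})q(t)\,dt$, and the last term is at most $C$ by (C.2). This proves the bounds on $U(iy)$. Also, $|U(v)|\le U(i|v|)\le e^{2a|v|/\pi}$ by (C.1).

*The real axis.* Let $v>0$, and choose $l\ge0$ with $t_l\le v<t_{l+1}$. The function $\chi(t):=\ln|1-v^2/t^2|$ decreases on $(0,v)$ and increases on $(v,\infty)$. Thus $2\chi(t_j)\le\int_{t_{j-1}}^{t_j}\chi q$ for $1\le j\le l$, and $2\chi(t_j)\le\int_{t_j}^{t_{j+1}}\chi q$ for $j>l$. Summing and using (C.4),
$$\ln U(v)\le-\tfrac12\min(v^2,a^2)-\int_{t_l}^{t_{l+1}}\chi q .$$
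We have $-\chi(t)\le\ln(t/|t-v|)$, and $q/2$ is a probability density on $[t_l,t_{l+1}]$. By Jensen's inequality,
$$-\int_{t_l}^{t_{l+1}}\chi q\le8\ln\Big(\frac12\int_{t_l}^{t_{l+1}}\Big(\frac t{|t-v|}\Big)^{1/4}q(t)\,dt\Big)\le8\ln(2+Cv^2).$$
In the last step we used $t/|t-v|\le2$ for $t\ge2v$, and the Cauchy–Schwarz inequality with (C.2) on $[0,2v]$. ∎

### C.3 Construction of the polynomial

Set $s=k/\kappa$ and $m=\ln M$. It suffices to find $F$ with $F(0)=1$ that satisfies the second bound in (4.4) and
$$f_j^2\le C_\epsilon(j+1)M.\tag{C.5}$$
Indeed, (C.5) gives $\Gamma_h(F)\le C_\epsilon M\sum_{j\ge0}(j+1)(k/n)^j=C_\epsilon M(n/h)^2$, and $n/h\le2/\epsilon$.

**The case $s<1$.** Let $\ell=\lfloor\sqrt{km/(1+\epsilon)}\rfloor$ and
$$F(\lambda):=T_\ell\Big(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\Big)\Big/T_\ell\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
Then $|F|\le1$ on $[0,1]$ and $\ell^2/k^2\le\epsilon$, so Lemma C.1 gives (C.5). On $[1/\kappa,1]$,
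$$F^2\le4e^{-4\ell/\sqrt\kappa}\le Ce^{-4(1-\epsilon)\sqrt{sm}}\le Ce^{-(1-\epsilon)\Phi(s,m)},$$
where the last step uses (4.2) and $s<1$.

**The case $s\ge1$.** Take $U$ and $V$ from Section C.2 with $a:=\pi(1-2\epsilon)\sqrt s$. By (C.1), $0\le2V(b)\le b^2$ for $b\ge0$. By continuity there is therefore $b\ge1$ with
$$(1+\epsilon)b^2-2V(b)=m+2,\tag{C.6}$$
and it satisfies $\epsilon b^2\le m+2$. Set $A:=\sqrt{a^2+b^2}$. The assumptions of the theorem give $A^2\le\pi^2s+(m+2)/\epsilon\le\epsilon k$.

*The weights.* Define
$$g(v):=U\big(\sqrt{v^2-b^2}\big)\Big(\frac{\sin(\epsilon v/9)}{\epsilon v/9}\Big)^{18}.$$
Since $U$ is even, $g$ is entire. It is even and non-negative on $\mathbb R$, and its exponential type is at most $2a/\pi+2\epsilon\le2(1-\epsilon)\sqrt s$.

Apply Lemma C.2 on the real axis when $|v|\ge b$, and on the imaginary axis, with $V(y)\le y^2/2$, when $|v|\le b$. The second factor of $g$ is at most $C_\epsilon(1+v^2)^{-9}$. Hence
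$$g(v)\le\frac{C_\epsilon}{1+v^2}\exp\Big(\frac{b^2-\min(v^2,A^2)}2\Big),\qquad v\in\mathbb R.\tag{C.7}$$
For $|v|\le1$, (C.1) gives $V(\sqrt{b^2-v^2})\ge V(b)-1/2$. Hence
$$g(v)\ge\frac{e^{V(b)}}{C(1+b^2)^2},\qquad|v|\le1.\tag{C.8}$$

*The polynomial.* Let $\nu:=(1-\epsilon)\sqrt k\ge1$ and, with $\ell$ ranging over the integers, set
$$g_*:=\sum_{|\ell|\le A\nu}g(\ell/\nu),\qquad F(\lambda):=\frac1{g_*}\sum_{|\ell|\le A\nu}g(\ell/\nu)\,T_{|\ell|}(1-2\lambda).$$
Then $F(0)=1$, and $F$ has degree at most $A\nu\le\sqrt\epsilon\,k$. We will use the bounds
$$g_*\ge\frac{\nu e^{V(b)}}{C(1+b^2)^2},\qquad\sum_{\ell\in\mathbb Z}\frac1{1+\ell^2/\nu^2}\le5\nu,\tag{C.9}$$
the first of which follows from (C.8) and $A\ge1$.

*The coefficients.* For $|\ell|\le A\nu$, we have $\frac{\ell^2}{2k}(1+\ell^2/k^2)\le\frac12(\ell/\nu)^2$, because $(1-\epsilon)^2(1+\epsilon)\le1$. Apply Lemma C.1 to each Chebyshev polynomial, and use (C.7) and (C.9):
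$$|f_j|\le C_\epsilon\sqrt{j+1}\,(1+b^2)^2e^{b^2/2-V(b)}.$$
As $(1+b^2)^4\le C_\epsilon e^{\epsilon b^2}$, (C.6) implies (C.5).

*The values on $[1/\kappa,1]$.* Write $\lambda=\sin^2(\varphi/2)$ with $\varphi\in[0,\pi]$. Then $T_{|\ell|}(1-2\lambda)=\cos\ell\varphi$, and $\lambda\ge1/\kappa$ implies $\nu\varphi\ge2\nu/\sqrt\kappa=2(1-\epsilon)\sqrt s$. By the Paley–Wiener theorem, the continuous Fourier transform $\hat g(\omega)=\int g(v)e^{-i\omega v}dv$ vanishes for $|\omega|\ge2(1-\epsilon)\sqrt s$. The Poisson summation formula, which applies by (C.7), gives
$$\sum_{\ell\in\mathbb Z}g(\ell/\nu)\cos\ell\varphi=\nu\sum_{j\in\mathbb Z}\hat g\big(\nu(\varphi+2\pi j)\big)=0.$$
Hence $|F(\lambda)|\le g_*^{-1}\sum_{|\ell|>A\nu}g(\ell/\nu)$. By (C.7) and (C.9),
$$F(\lambda)^2\le C_\epsilon(1+b^2)^4e^{-X},\qquad X:=a^2+2V(b).\tag{C.10}$$

*Comparison of $X$ with $\Phi$.* Let $\alpha=\arctan(b/a)$. By the definition of $V$ and by (C.6),
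$$\frac\pi2X=ab+A^2\Big(\frac\pi2-\alpha\Big),\qquad m+2=A^2-X+\epsilon b^2 .$$
As $a^2\tan\alpha=ab$ and $b^2=A^2\sin^2\alpha\le A^2\alpha$, it follows that
$$\Big(\frac\pi2-\alpha\Big)(m+2)+a^2\tan\alpha=\alpha X+\epsilon b^2\Big(\frac\pi2-\alpha\Big)\le(1+2\epsilon)\,\alpha X .$$
Therefore $(1+2\epsilon)X\ge\Phi(a^2/\pi^2,m+2)\ge(1-2\epsilon)^2\Phi(s,m)$, and so $X\ge(1-6\epsilon)\Phi(s,m)$. Finally, $X\ge2ab/\pi\ge b$, so $(1+b^2)^4\le C_\epsilon e^{\epsilon X}$. Together with (C.10), this gives the second bound in (4.4). ∎

## Appendix D Proof of Corollary 4.1

Set $s=k/\kappa$ and $m=\ln M$. We use repeatedly that $\Phi$ is monotone and homogeneous.

*Upper bound on $\mathcal B$.* Fix $\epsilon\in(0,1/8]$. Apply Theorem 4.2 with $\lfloor(1-3\epsilon)k\rfloor$ in place of $k$ and $M/(2C_\epsilon)$ in place of $M$. Eventually its conditions hold, and the estimator uses between $k/2$ and $k$ samples. It is then an $M$-stable $k$-estimator in every dimension. Hence $-\ln\mathcal B\ge(1-10\epsilon-o(1))\Phi(s,m)$, and $\epsilon$ is arbitrary.

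*Lower bound on $\mathcal B$.* Since $s'\sim s$ and $\ln(4M)\sim m$, Theorem 4.1 gives $-\ln\mathcal B\le(1+o(1))\Phi(s,m)$. Its proof uses only $d=1$.

*Lower bound in a given dimension $2\le d\le\kappa/2$.* Let $e_1,\dots,e_d$ be the standard basis. Let $x=e_1$ with probability $\lambda\in(0,1)$, and otherwise let $x$ be uniform on $\{e_2,\dots,e_d\}$. Take $y=x^T\theta^*$ with $\theta^*=\pm e_1$. These problems are $\kappa$-conditioned for $\lambda\in[1/\kappa,1/2]$. The proof of Lemma 2.1, applied to the first coordinate of an $M$-stable estimator, gives a polynomial $F$ with $F(0)=1$ that satisfies (2.5). The bias factor is at least $\delta^2:=\max_{[1/\kappa,1/2]}F^2$.

For complex $\lambda$, applying (2.5) at the point $|\lambda|/(|\lambda|+|1-\lambda|)$ shows that $|F(\lambda)|\le2\sqrt M(|\lambda|+|1-\lambda|)^k$. Put $\lambda=(1-e^{-2z/k})/2$, $G(z):=F(\lambda)$ and $v=|z|-\operatorname{Re}z$. Then $|\lambda|+|1-\lambda|\le(1+e^{2v/k})/2=e^{v/k}\cosh(v/k)$, and so
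$$|G(z)|\le2\sqrt M\exp\big(v+v^2/(2k)\big).$$
Moreover, $|G|\le\delta$ on $[s'',\infty)$, where $s'':=-(k/2)\ln(1-2/\kappa)\sim s$.

Let $\alpha$ attain the infimum in (4.1). By (4.2), $s\tan^2\alpha=O(s+m)$. Thus $v=O(s+m)=o(k)$ on the set $\Omega$ associated with $s''$ and $\alpha$. Lemma 4.1 therefore applies with $K=2\sqrt M$ and $\beta=1+o(1)$, and it gives $-\ln\delta^2\le(1+o(1))\Phi(s,m)$. ∎
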